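# Minimizing the Loss in the Stochastic Knapsack Problem: Adaptivity Gaps and Hardness of Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

In the stochastic knapsack problem, items with fixed values and independent random sizes are inserted until the capacity is exceeded. We study the expected value that is *left out*, which in scheduling terms is the expected weight of the jobs that miss a common deadline. The optimal policies are those of the usual maximization problem, but approximation behaves very differently.

For $n$ items with explicitly given distributions, total value $W$ and optimal adaptive loss $OPT$, we show that the worst-case adaptivity gap is $\Theta(\min\{n,\log(2W/OPT)\})$. We find a non-adaptive policy with this ratio in polynomial time. If that policy may use $1+\epsilon$ times the capacity, the ratio drops to $O(\epsilon^{-1}\log(2/\epsilon))$, and $\Omega(1/\epsilon)$ is necessary.

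Without extra capacity, approximating $OPT$ within any constant is NP-hard, and no polynomial-time algorithm achieves ratio $n^{1-\epsilon}$ unless $\mathrm{NP}\subseteq\mathrm{DTIME}(N^{O(\log N)})$. Both hardness results hold for unit values and use instances with exponentially small overflow probability.

## 1. Introduction

The stochastic knapsack problem of Dean, Goemans and Vondrák [4] has $n$ items with known values and independent random sizes. A policy inserts items one at a time and learns each size on insertion. The first item that overflows is lost, together with all items not yet tried. An *adaptive* policy may react to the sizes it has seen, while a *non-adaptive* policy is a fixed list.

The main result of [4] is that a greedy list packs a constant fraction of the optimal adaptive value. That paper also asks whether any hardness of approximation can be proved.

The motivating application is to run jobs of uncertain duration before a deadline. A well-provisioned machine finishes nearly all of its jobs, and schedules are then compared by what they fail to finish. A guarantee of 99% of the optimal packed value says little if the optimum loses one job in a million.

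We therefore ask the questions of [4] for the *expected lost value*. This is the classical objective $1\mid d_j=d\mid \mathbf E[\sum w_jU_j]$. We determine its adaptivity gap up to a constant factor. We also determine the exponent of $n$ in its best polynomial-time approximation ratio, assuming that NP has no quasi-polynomial algorithms.

### 1.1. Outline of Results

Let $OPT$ be the least expected loss of an adaptive policy, and let $W$ be the total value.

- In Section 2 we observe that sorting by value has ratio $n$, and we give an instance on which every list has ratio at least $n/10$.
- In Section 3 we develop a way to bound an adaptive policy that stays accurate for rare events. It rests on the fact that the items saved for last are chosen without seeing their sizes.
- In Section 4 we give a greedy list with ratio $O(\min\{n,\log(2W/OPT)\})$, which is the best possible for lists up to a constant (Theorem 1).
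- In Section 5 we let the list use $1+\epsilon$ times the capacity. The ratio becomes $O(\epsilon^{-1}\log(2/\epsilon))$ however small $OPT$ is, and lists cannot beat $\Omega(1/\epsilon)$ (Theorem 2).
- In Section 6 we prove that, even for unit values, every constant ratio is NP-hard, and ratio $n^{1-\epsilon}$ is impossible in polynomial time unless $\mathrm{NP}\subseteq\mathrm{DTIME}(N^{O(\log N)})$ (Theorem 3).

Thus adaptivity can reduce the loss by a factor of $\Omega(n)$, but in the worst case an efficient policy cannot do much better than sorting by value. Our hardness results concern the loss only. They imply no constant-factor hardness for the packed value.

### 1.2. Literature Review

For the packed value, the journal version [5] of [4] bounds the adaptivity gap by 4, and Ma [18] gives an adaptive $(2+\epsilon)$-approximation. With $1+\epsilon$ times the capacity, ratio $1+\epsilon$ is achievable [2, 17]. Barak and Talgam-Cohen [1] study limited adaptivity. These results allow an error proportional to the packed value, so they give no multiplicative bound on the loss.

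With deterministic sizes, the loss has an FPTAS [9]. With random sizes, optimal rules are known for special distributions such as exponentials [3, 20]. We know of no earlier approximation guarantee or hardness of approximation for the loss under general distributions. The hardness results of [4], and those of Moseley et al. [19] for parallel machines, do not bound its approximability.

Two related problems are different from ours. In stochastic min-knapsack [6], one pays for the inserted items until a demand is covered. In the chance-constrained problem [14], one maximizes the value of a fixed set subject to a bound on its overflow probability.

We borrow several ideas:

- Building a list from the back with doubling budgets comes from universal sequencing of deterministic jobs [8].
- Recurrences of the form (2) below appear in stochastic covering [11].
- Separating truncated sizes from exceptional ones is due to [14], and a critical truncation scale is used in [12].
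- Section 6 uses the 2-to-1 games theorem [7, 13], long codes for orderings in the style of [10], and the digit encoding of knapsack reductions such as the one in [4].

## 2. Preliminaries

Let $\mathcal I=[n]$. Item $i$ has value $v_i>0$ and size $s_i\ge0$. The sizes are independent. Each has finitely many rational outcomes, listed with their probabilities in binary. The capacity is $C>0$. We write $size(S)=\sum_{i\in S}s_i$, $val(S)=\sum_{i\in S}v_i$ and $W=val(\mathcal I)$.

Neither randomization nor stopping early helps. It is convenient to let a policy continue after the overflow until it has tried every item. An item is *lost* if the total size up to and including it exceeds $C$. The lost items form a suffix of the order in which items were tried. We assume $OPT>0$, since otherwise everything always fits. The *adaptivity gap* is the expected loss of the best list divided by $OPT$.

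**Lemma 1.** *The list in order of nonincreasing value has expected loss at most $n\cdot OPT$.*

*Proof.* Fix the sizes, and let $i$ be the first item that this list loses. The items up to and including $i$ do not fit together, so every policy loses at least $v_i$. The list loses at most $nv_i$. $\square$

**Example.** Let $k\ge1$, $C=2k$ and $q=2^{-k-1}$. Item 0 has value $k$. For $j=1,\dots,k$, it has *type* $j$ with probability $2^jq$, and its size is then $k-j+1$. Otherwise its size is 0. Each item $j\in[k]$ has value 1. Its size is $k+j$ with probability $2^{-j}q$, and 0 otherwise.

Let $E_j$ be the event that item 0 has type $j$ and item $j$ is nonzero. These events are disjoint, and each has probability $q^2$. On $E_j$, items 0 and $j$ have total size $C+1$. A list then loses either item 0, or item $j$ and everything after it. So every list has expected loss at least $q^2(1+\dots+k)$, at any capacity below $C+1$. Also $OPT\ge kq^2$.

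An adaptive policy can start with item 0 and, on type $j$, continue with $1,\dots,j-1,k,k-1,\dots,j$. Two unit items are nonzero with probability at most $q^2$, and this costs at most $k$. Otherwise a loss occurs only when the type is some $j$ and an item $i\ge j$ is nonzero, and the loss is then $i-j+1$. Hence
$$OPT\le kq^2+\sum_{j=1}^k2^jq\sum_{i\ge j}2^{-i}q\,(i-j+1)\le5kq^2 .$$
The gap is at least $(k+1)/10=n/10$, while $W/OPT\le2^{2k+3}$.

## 3. Bounding the optimal adaptive policy

Fix an optimal policy, and let $LOSS$ be its random loss. For a budget $L>0$, pause the policy at the first moment when the untried items have value at most $L$. Let $T$ be the set of untried items at that moment.

**Lemma 2.** *(a) $LOSS>L$ if and only if $size(\mathcal I\setminus T)>C$.*

*(b) The event $i\in T$ is determined by the sizes of the other items.*

*(c) Given the history up to the pause, the sizes of the items in $T$ are independent and have their original distributions.*

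*Proof.* The set $T$ is the longest suffix of value at most $L$, which gives (a). Whether $i\in T$ depends only on the set of items tried before $i$, and changing $s_i$ does not change that set. This gives (b). The history constrains only the sizes of the items already tried, which gives (c). $\square$

The next lemma says that a policy cannot often avoid an overflow by saving the responsible items for last, provided some other set $U$ is much more dangerous than anything it can afford to save.

**Lemma 3.** *Let $R'$ and $U$ be fixed disjoint sets. For $i\in R'$, let $f_i$ be a nonnegative function, and put $F_i(y)=\mathbf E[f_i(s_i)\mathbf 1\{s_i>y\}]$. Suppose that*
$$\sum_{i\in S}F_i(y)\le\tfrac14\Pr[size(U)>y]+\delta$$
*for every real $y$ and every $S\subseteq R'$ with $val(S)\le L$. Then for every $C'$,*
$$\Pr\Big[size(R')>C'\text{ and }\sum_{i\in T\cap R'}f_i(s_i)\ge1\Big]\le\tfrac14\Pr[size(R'\cup U)>C']+\delta .$$

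*Proof.* The left side is at most
$$\sum_{i\in R'}\mathbf E\big[\mathbf 1\{i\in T\}\,f_i(s_i)\,\mathbf 1\{size(R')>C'\}\big].$$
In the $i$th term, average over $s_i$ first. By Lemma 2(b), the term equals
$$\mathbf E\big[\mathbf 1\{i\in T\}\,F_i(C'-size(R'\setminus\{i\}))\big].$$
Since $F_i$ is nonincreasing, replacing $R'\setminus\{i\}$ by $R'$ can only increase it. Now apply the hypothesis to each outcome, with $S=T\cap R'$ and $y=C'-size(R')$. Take expectations, using that $size(U)$ and $size(R')$ are independent. $\square$

To verify the hypothesis we use the following consequence of independence. For $0\le h\le1/8$,
$$\sum_{i\in U}\Pr[s_i>y]\ge8h\quad\Longrightarrow\quad\Pr[size(U)>y]\ge1-e^{-8h}\ge4h.\tag{1}$$

Fix $C'\ge C$, $K\ge1$ and $\delta\ge0$. Call $U\subseteq R$ a *layer* for $(R,L)$ if $val(U)\le KL$ and
$$\Pr[size(R\setminus U)>C']\le2\Pr[LOSS>L]+\tfrac14\Pr[size(R)>C']+\delta.\tag{2}$$

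**Lemma 4.** *Suppose we can find a layer for every $R\subseteq\mathcal I$ and $L>0$. Then polynomially many layers give a list whose expected loss at capacity $C'$ is at most $32K\cdot OPT+16K\delta W$.*

*Proof.* Let $L_t=2^{t-1}\min_iv_i$, and let $t^*$ be the last $t$ with $L_t<W$. Put $R_0=\mathcal I$. For $t=1,\dots,t^*$, take a layer $U_t$ for $(R_{t-1},L_t)$ and put $R_t=R_{t-1}\setminus U_t$. The list is
$$R_{t^*},\,U_{t^*},\,\dots,\,U_1,$$
in any order within each set.

If $size(R_0)\le C'$, nothing is lost. Otherwise let $t$ be the last index with $size(R_t)>C'$. If $t<t^*$, the loss is at most $val(U_1\cup\dots\cup U_{t+1})\le4KL_t$. If $t=t^*$, it is at most $W\le2L_t$. So the expected loss is at most $4K\Gamma$, where
$$\Gamma=\sum_{t=0}^{t^*}L_t\Pr[size(R_t)>C'].$$

Since $L_0<\min_iv_i$, we have $\Pr[size(R_0)>C']\le\Pr[LOSS>L_0]$. Applying (2) to the other terms gives
$$\Gamma\le2\sum_tL_t\Pr[LOSS>L_t]+\tfrac12\Gamma+2\delta W .$$
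The numbers $L_t$ that are below $LOSS$ sum to at most $2\,LOSS$. Therefore $\Gamma\le8\,OPT+4\delta W$. $\square$

## 4. The greedy algorithm

Given $(R,L)$, call an item of $R$ *light* if $v_i\le L$. Our layers are unions of possibly overlapping *pools*. To form a pool of value $B$, we sort some eligible items by a key. We then take items in order of nonincreasing key until their value reaches $B$ or none remain. If an eligible item is left out, the pool has value at least $B$, and every key in the pool is at least the key of that item.

We always write $R'=R\setminus U$. If $R'$ has no light item, then $R'\cap T=\emptyset$, and (2) follows from Lemma 2(a). So in proving (2) we may assume that $R'$ has a light item.

**The algorithm.** Fix an integer $k\ge1$. Let $U$ be the union of the following pools of light items.

- The pool $P_0$ has value $33kL$. Its key is
$$\tau_i=\sup\{\tau>0:\mathbf E[\min\{s_i/\tau,1\}]\ge v_i/(8L)\},$$
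with $\tau_i=0$ if this set is empty.
- For $j=1,\dots,k$, the pool $P_j$ has value $16L$. Its key is
$$y_{ij}=\min\{y\ge0:\Pr[s_i>y]\le2^{-j}v_i/L\}.$$

The keys are rational and easy to compute. They do not depend on $C$.

**Lemma 5.** *The set $U$ is a layer with $C'=C$, $K=51k$ and $\delta=4\cdot2^{-k}$.*

*Proof.* Each pool exceeds its target by at most $L$, so $val(U)\le51kL$.

Let $\tau$ be the smallest key in $P_0$. If $\tau>0$, put $X_i=\min\{s_i/\tau,1\}$. By continuity, $\mathbf E[X_i]\ge v_i/(8L)$ for $i\in P_0$, and $\mathbf E[X_i]\le v_i/(8L)$ for light $i\in R'$. Whether or not $\tau>0$, we have
$$\Pr[s_i>\tau]\le v_i/(8L)\quad\text{for light }i\in R'.\tag{3}$$
For $\tau=0$, this follows by letting the scale in the definition of $\tau_i$ tend to 0.

Suppose that $size(R')>C$ and $LOSS\le L$. By Lemma 2(a), $size(R'\setminus T)+size(P_0\setminus T)\le C$. Hence $size(T\cap R')>size(P_0\setminus T)$, and one of two events occurs:

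- (i) $\tau>0$ and $\sum_{i\in T\cap R'}X_i>\sum_{i\in P_0\setminus T}X_i$;
- (ii) $size(R')>C$ and some $i\in T\cap R'$ has $s_i>\tau$.

*Event (i).* By Lemma 2(c), the left sum is conditionally a sum of independent $[0,1]$ variables of total mean at most $1/8$. Since $\mathbf E[2^{X_i}]\le e^{\mathbf E[X_i]}$, it exceeds $k$ with probability at most $e^{1/8}2^{-k}$.

For the right sum, we have $\mathbf E[2^{-X_i}]\le1-\mathbf E[X_i]/2\le2^{-\mathbf E[X_i]/2}$. So the product of $2^{\mathbf E[X_i]/2-X_i}$ over the items of $P_0$ tried so far is a supermartingale. At the pause, $val(P_0\setminus T)\ge32kL$, so $\sum_{P_0\setminus T}\mathbf E[X_i]\ge4k$. By Markov's inequality, the right sum is below $k$ with probability at most $2^{-k}$. Thus (i) has probability at most $3\cdot2^{-k}$.

*Event (ii).* We apply Lemma 3 with $f_i(s)=\mathbf 1\{s>\tau\}$. Given $y$, put $y'=\max\{y,\tau\}$, and let $h$ be the maximum of $L\Pr[s_i>y']/v_i$ over light $i\in R'$. Then $h\le1/8$ by (3), and $\sum_{i\in S}F_i(y)\le h$ for every $S\subseteq R'$ with $val(S)\le L$.

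If $h>2^{-k}$, choose $j\in[k]$ with $2^{-j}<h\le2^{1-j}$. The maximizing item has $y_{ij}>y'$, so every item of $P_j$ does too. Therefore
$$\sum_{i\in P_j}\Pr[s_i>y']\ge16\cdot2^{-j}\ge8h,$$
and (1) gives $h\le\frac14\Pr[size(U)>y]$. In either case the hypothesis of Lemma 3 holds with error $2^{-k}$. So (ii) has probability at most $\frac14\Pr[size(R)>C]+2^{-k}$, which proves (2). $\square$

**Theorem 1.** *(a) For every $k\ge1$, in time polynomial in $k$ and the input, we can compute one list whose expected loss at every capacity is $O(k)\cdot(OPT+2^{-k}W)$. Here $OPT$ is the adaptive optimum for that capacity.*

*(b) Given the capacity, a list with ratio $O(\min\{n,\log(2W/OPT)\})$ can be found in polynomial time.*

*(c) For $0<\alpha\le1$, the worst adaptivity gap over instances with at most $n$ items and $OPT\ge\alpha W$ is $\Theta(\min\{n,\log(2/\alpha)\})$.*

*Proof.* Part (a) follows from Lemmas 4 and 5.

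For (b), compute the lists for $k=1,\dots,n$ and the list of Lemma 1. If $k=\lceil\log_2(2W/OPT)\rceil$ is at most $n$, the list for this $k$ has the claimed ratio. Otherwise the list of Lemma 1 does.

To choose among these lists, we use the FPTAS of Li and Shi [16] for the probability that a sum of independent integer random variables is at most a given number. Scale the sizes to integers and apply it to the variables $s_{\max}-s_i$, where $s_{\max}$ is the largest possible size. This estimates the overflow probability of each prefix, and hence the expected loss of each list, within a constant factor.

Part (c) follows from (b) and the Example, with the largest $k\le n-1$ such that $2^{2k+3}\le1/\alpha$. If there is no such $k\ge1$, the claimed lower bound is a constant and is trivial. $\square$

**Note.** Part (a) can be averaged over capacities. Let $f$ be any nondecreasing function into $[0,1]$, and let $C_i$ be the completion time of job $i$. On the finitely many possible completion times, $f-f(0)$ is a nonnegative combination of indicators $\mathbf 1\{t>C\}$, with total weight at most 1. So the same list satisfies $\mathbf E[\sum_iv_if(C_i)]\le O(k)(OPT_f+2^{-k}W)$ for all such $f$, where $OPT_f$ is the adaptive optimum for $f$.

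## 5. A slightly larger knapsack

We now remove the dependence on $W/OPT$ by giving the list extra room. Let $0<\epsilon\le1$ be rational, put $\gamma=\epsilon/4$, and scale so that $C=1$.

Round every positive size down to a number of the form $2(1+\gamma)^{-c}$ with $c\in\{0,1,2,\dots\}$. This does not increase $OPT$, because a policy can sample a true size consistent with the rounded size that it sees. A set of rounded size at most $C'=1+2\gamma<2$ has true size at most $(1+\gamma)C'\le1+\epsilon$. It therefore suffices to find layers for the rounded instance, to which $s_i$ and $LOSS$ now refer.

Let $\mu_i=\mathbf E[\min\{s_i,1\}]$. We use Lemma 2 of [4]: *at unit capacity, the items that any policy tries, up to and including the first overflow, have expected total $\mu$ at most 2.*

Put $a(z)=\min\{z/\gamma,1\}$, and let $U$ be the union of the following pools.

- The pool $P_0$ consists of light items, has value $(32/\gamma+1)L$, and uses the key $\mu_i/v_i$.
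- For each positive rounded size $z$ that occurs, the pool $P_z$ has value $8a(z)L$ and uses the key $\Pr[s_i=z]/v_i$. Its eligible items are those $i\in R$ with $v_i\le a(z)L$.

Small sizes get small pools, because many small outcomes are needed to use up the extra room.

**Lemma 6.** *The set $U$ is a layer with $C'=1+2\gamma$, $K=O(\gamma^{-1}\log(2/\gamma))$ and $\delta=0$.*

*Proof.* There are $O(\gamma^{-1}\log(2/\gamma))$ rounded sizes in $[\gamma,2]$. The numbers $a(z)$ with $z<\gamma$ sum to at most $(1+\gamma)/\gamma$. Since $val(P_z)\le9a(z)L$ and $val(P_0)=O(L/\gamma)$, the bound on $K$ follows.

Suppose first that some light $i\in R'$ has $\mu_i/v_i\ge\gamma/(8L)$. Then every item of $P_0$ does, and $P_0\setminus T$ always has total $\mu$ at least 4. When $LOSS\le L$, all of these items fit. The lemma from [4] and Markov's inequality give $\Pr[LOSS\le L]\le1/2$, so (2) holds trivially.

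Now suppose that all light items of $R'$ have $\mu_i/v_i<\gamma/(8L)$. Define
$$f_i(z)=a(z)\,\mathbf 1\{v_i\le a(z)L\}.$$
If $size(R')>C'$ and $LOSS\le L$, then $size(T\cap R')>2\gamma$. A light item with $f_i(s_i)=0$ has $s_i<\gamma v_i/L$, so such items contribute at most $\gamma$ to this size. The remaining items contribute more than $\gamma$, and hence $\sum_{T\cap R'}f_i(s_i)\ge1$.

It remains to check the hypothesis of Lemma 3. Take $S\subseteq R'$ with $val(S)\le L$, and let $h=\sum_{i\in S}F_i(y)$. Then $h\le\sum_{i\in S}\mu_i/\gamma\le1/8$. For each $z>0$, the choice of $P_z$ gives
$$\sum_{i\in S}f_i(z)\Pr[s_i=z]\le\tfrac18\sum_{i\in P_z}\Pr[s_i=z].$$
Indeed, the left side is zero unless $S$ has an item eligible for $P_z$. In that case $val(P_z)\ge 8a(z)L$, and the left side is at most $a(z)L$ times the smallest key in $P_z$.

Summing over $z>y$ gives $\sum_{i\in U}\Pr[s_i>y]\ge8h$, and (1) completes the proof. $\square$

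**Theorem 2.** *For $0<\epsilon\le1$, in time polynomial in the input and $1/\epsilon$, we can find a list whose expected loss at capacity $(1+\epsilon)C$ is $O(\epsilon^{-1}\log(2/\epsilon))$ times the adaptive optimum at capacity $C$. On some instances this ratio is $\Omega(1/\epsilon)$ for every list.*

*Proof.* The upper bound follows from Lemmas 4 and 6. For $\epsilon<1/2$, the lower bound is the Example with the largest $k<1/(2\epsilon)$, since then $(1+\epsilon)C<C+1$. For larger $\epsilon$, take one item of size $3C$. $\square$

## 6. Complexity results

Only outcomes that overflow contribute to the loss. Conditioned on a rare overflow, independent sizes can be strongly correlated, so that the size of one item identifies another that should be saved for last. We use this to encode an ordering problem.

We start from the following problem.

**Problem:** *2-TO-1 GAME*

**Input:** A bipartite multigraph with a probability distribution on its edges. Left vertices take labels in $[2h]$ and right vertices take labels in $[h]$. Each edge $(a,w)$ carries a two-to-one map $\pi:[2h]\to[h]$. A labeling $\ell$ satisfies the edge if $\pi(\ell(a))=\ell(w)$.

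**Output:**

- YES, if some labeling satisfies edges of probability at least $1-\eta$.
- NO, if every labeling satisfies edges of probability at most $\eta$.

For every $\eta>0$, there is a constant $h$ for which this promise problem is NP-hard [7, 13].

**Lemma 7.** *Let $M\ge16$ be an integer and $m=M^3$. Given a finite set $V$ and an explicit distribution on tuples $(b_0,\dots,b_m)\in V^{m+1}$, it is NP-hard to distinguish the following cases.*

- *YES: In some order of $V$, the probability that none of $b_1,\dots,b_m$ strictly precedes $b_0$ is at most $2^{-M/4}$.*
- *NO: For every $r\ge1$ and every order of $V\times[r]$, if each $b_i$ receives an independent uniform second coordinate, then $b_0$ strictly precedes all the others with probability at least $1/(64m)$.*

*Proof.* Put $q=2^M$, $\rho=M^{-2}$, $\kappa=1/(8m)$ and $\Lambda=(4q/\kappa+1)\cdot16q/\kappa^2$. Take a 2-to-1 game with
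$$\eta<\min\{\kappa/(4\Lambda),\ e^{-M/4}/(m+1)\}.$$
Let $V$ consist of the pairs $(a,x)$, where $a$ is a left vertex and $x\in\mathbb Z_q^{2h}$. Draw a tuple $b_i=(a_i,x^i)$ as follows.

1. Draw the right endpoint $w$ of a random edge. Then draw $m+1$ independent edges $(a_i,w)$ conditioned on this endpoint, with maps $\pi_0,\dots,\pi_m$.
2. Draw $x^0$ uniformly.
3. Independently for each $i\in[m]$ and $j\in[h]$, with probability $\rho$, choose uniform $\alpha\in\pi_0^{-1}(j)$ and $\beta\in\pi_i^{-1}(j)$, and set $x^i_\beta=x^0_\alpha-1$.
4. Fill all remaining coordinates uniformly and independently.

This distribution can be listed in polynomial time.

*Completeness.* Given a good labeling, order the pairs $(a,x)$ by $x_{\ell(a)}\in\{0,\dots,q-1\}$, breaking ties arbitrarily. Suppose all $m+1$ edges are satisfied. Then for each $i$ independently, with probability $\rho/4$, step 3 uses $\alpha=\ell(a_0)$ and $\beta=\ell(a_i)$. This puts $b_i$ before $b_0$ unless $x^0_{\ell(a_0)}=0$. The failure probability is at most
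$$(m+1)\eta+2^{-M}+(1-\rho/4)^m\le3e^{-M/4}\le2^{-M/4}.$$

*Soundness.* Fix an order of $V\times[r]$. For a prefix $J$ of it, let $J_a(x)$ be the fraction of the copies of $(a,x)$ that lie in $J$. For uniform $x$, define
$$\Delta_{J,a,\beta}(c)=\mathbf E[J_a\mid x_\beta=c]-\mathbf E[J_a].$$
Call $\beta$ a *candidate* for $a$ if $|\Delta_{J,a,\beta}(c)|>\kappa/2$ for some $J$ and $c$.

We claim that $a$ has at most $\Lambda$ candidates. For fixed $J$, the functions $\Delta_{J,a,\beta}(x_\beta)$ are mutually orthogonal projections of $J_a$, so their squared norms sum to at most 1. Hence at most $16q/\kappa^2$ of them exceed $\kappa/4$ in absolute value anywhere. Now group the prefixes by $\lfloor4q\,\mathbf E[J_a]/\kappa\rfloor$. Prefixes are nested, so within a group the values of $\Delta$ differ by at most $\kapp(a)/4$ with $\kappa(a)=\kappa$. Taking one prefix from each group proves the claim.

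Condition on $w$. The $b_i$, with their second coordinates, have a common distribution whose atoms are at most $1/q\le\kappa$. Choose a prefix $J$, depending on $w$, whose probability $u$ lies in $[\kappa,2\kappa]$.

Define $g:\mathbb Z_q^h\to[0,1]$ as follows. Given $z$, draw an edge $(a,w)$ with map $\pi$. Write each $z_j$ into a uniform one of the two coordinates $\pi^{-1}(j)$ of a vector $x$, and fill the other coordinates uniformly. Let $g(z)=\mathbf E[J_a(x)]$. Then $\mathbf E[g]=u$, and for $i\ge1$,
$$\Pr[b_0,b_i\in J\mid w]=\mathbf E[g(z)g(z')].$$
Here $z$ is uniform, and each $z'_j$ independently equals $z_j-1$ with probability $\rho$ and is uniform otherwise.

Let $g=\sum_Sg_S$ be the orthogonal (Efron–Stein) decomposition, and put $H=\sum_j\|g_j\|_2^2$. The noise multiplies $g_S$ by $\rho^{|S|}$. The shift preserves each component space and its norm. Since $\|g\|_2^2\le u$,
$$\Pr[b_0,b_i\in J\mid w]\le u^2+\rho H+\rho^2u.\tag{4}$$

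The value $g_j(c)$ is the average of $\Delta_{J,a,\beta}(c)$ over the edge and over $\beta\in\pi^{-1}(j)$. Call $w$ *decodable* if $|g_j(c)|>\kappa$ for some $j$ and $c$. In that case, with probability at least $\kappa/2$ over the edges at $w$, the set $\pi^{-1}(j)$ contains a candidate for $a$.

Label each decodable $w$ by such a $j$, and each left vertex by a random candidate if it has one. In expectation, this satisfies edges of probability at least $\Pr[w\text{ decodable}]\cdot\kappa/(2\Lambda)$. So in the NO case, $w$ is decodable with probability at most $1/2$.

Suppose $w$ is not decodable, and let $\lambda=\sum_jg_j$. Its terms are independent, have mean zero and are bounded by $\kappa$, so $\mathbf E[\lambda^4]\le3H^2+\kappa^2H$. By Hölder's inequality,
$$H=\mathbf E[g\lambda]\le u^{3/4}(3H^2+\kappa^2H)^{1/4}.$$
If $H\ge\kappa^2$, this gives $H\le2u^{3/2}$. If $H<\kappa^2\le u^2$, the same bound is immediate. By (4) and $u\le1/(4M^3)$,
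$$\Pr[b_0\in J,\ b_1,\dots,b_m\notin J\mid w]\ge u\Big(1-mu-2M\sqrt u-\frac1M\Big)\ge\frac u4\ge\frac1{32m}.$$
On this event $b_0$ is strictly first. Averaging over $w$ finishes the proof. $\square$

**The knapsack instance.** Take an instance of Lemma 7 with $M$ divisible by 4, and an integer $d\ge1$. Put $r=2^{Md/4}$ and $D=d(m+1)$. The items are the $n=|V|r$ elements of $V\times[r]$, all of value 1. We call $\{b\}\times[r]$ the *group* of $b$.

A *case* is a tuple $(b_0,\dots,b_m)$ of positive probability, together with a marked item in the group of $b_0$. Number the cases $1,\dots,G$. For every *round* $t\in[d]$ and case $e$, we create $m+1$ *tokens* $(t,e,i)$.

- The *anchor* $(t,e,0)$ may sit only on the marked item.
- For $i\ge1$, the *pointer* $(t,e,i)$ may sit on any item in the group of $b_i$.

Tokens have sizes written in base $B=DG+1$. There is a leading digit, a slot digit $(t,i)$ for each $t$ and $0\le i\le m$, and a check digit $(t,i)$ for each $t$ and $1\le i\le m$. Digits not mentioned below are zero.

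- Every token has 1 in the leading digit and in its own slot digit.
- The pointer $(t,e,i)$ has $e$ in check digit $(t,i)$.
- The anchor $(t,e,0)$ has $G-e$ in all check digits of round $t$.

Define $C$ so that $C+1$ has $D$ in the leading digit, 1 in each slot digit and $G$ in each check digit.

Distinct tokens have distinct sizes. More than $D$ tokens sum to more than $C+1$, and at most $D$ tokens produce no carries. So a multiset of tokens sums to $C+1$ exactly when it consists, for each round, of the $m+1$ tokens of a single case.

Let $\theta=1/(nB^n)$. The size distribution of an item is proportional to the following weights. Size 0 has weight 1. The size $s$ of each token that may sit on the item has weight $\theta^s$, multiplied for an anchor by the probability of its tuple. Let $Z$ be the product of the $n$ normalizing sums, and put
$$p=\theta^{C+1}r^D/Z .$$

We compare this instance with a *planting experiment*. For each round independently, draw a tuple and choose independent uniform items in the groups of $b_0,\dots,b_m$. The first of these is the marked item. Put the tokens of the resulting case on the chosen items. A *collision*, meaning two tokens on one item, has probability at most $D^2/r$.

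Run a policy on the planted sizes. Let $Y$ be the number of items from the last one that carries a token to the end, inclusive. Set $Y=0$ if there is a collision.

**Lemma 8.** *The expected loss of any policy lies between $p\,\mathbf E[Y]$ and $p\,(\mathbf E[Y]+1)$.*

*Proof.* Outcomes of total size at most $C$ lose nothing. Outcomes of total size $C+1$ are exactly the collision-free plantings. Each has $p$ times its probability in the experiment, and its loss is $Y$. There are at most $B^n$ outcomes of larger total size, each of probability at most $\theta^{C+2}/Z$. Together they contribute at most $nB^n\theta^{C+2}/Z\le p$. $\square$

**Lemma 9.** *In the YES case, $OPT\le3p$.*

*Proof.* Try the groups in the good order of $V$ until one of two things happens.

- A pointer appears whose marked item is untried. Move that item to the end. It carries an anchor, so $Y\le1$.
- The $d$th anchor appears first. Move the untried items in the group of $b_1$ of its case to the end. No pointer of this round has appeared, so one of these items carries a token, and $Y\le r$.

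The second alternative requires that, in all $d$ tuples, no $b_i$ strictly precedes $b_0$. This has probability at most $2^{-Md/4}=1/r$. Hence $\mathbf E[Y]\le2$, and Lemma 8 applies. $\square$

**Lemma 10.** *Let $\phi=(64m)^{-d}$, and assume $4D^2\le r\phi$. In the NO case, every policy has $\mathbf E[Y]\ge r\phi^2/(8D)$.*

*Proof.* Let the policy see all tokens on each item that it tries, and extend it arbitrarily to histories that cannot occur in the knapsack instance. Call a round *missed* if its anchor appears strictly before all its pointers. We first show that all rounds are missed with probability at least $\phi$.

For each round $t$, define a process $\Phi_t$. Once a token of this round has appeared, it is decided whether the round is missed, and $\Phi_t$ is the indicator of that event. Before then, let $\omega$ be the sequence of items tried. Let $\Phi_t$ be the minimum, over fixed orders extending $\omega$, of the probability that the round is missed given that none of its tokens lies in $\omega$. Initially $\Phi_t\ge1/(64m)$, by the NO case of Lemma 7.

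Suppose the next item is $i$. For an undecided round, the conditional expectation of the next value of $\Phi_t$ is the same minimum, restricted to orders extending $(\omega,i)$. So it is at least the current value. A history imposes a separate condition on each round, so the rounds remain independent given the history. Therefore $\prod_t\Phi_t$ is a submartingale, which proves the claim.

Next fix a round and one of its pointers. Condition on all tuples and on the positions of all other tokens. Run the policy with this pointer deleted, obtaining an order of the items. The true run follows the same order until it has tried the pointer's item. That item is uniform in a group of $r$ items, so it is among the last $L$ items tried with probability at most $L/r$.

Take $L=\lfloor r\phi/(4D)\rfloor$. With probability at least
$$\phi-DL/r-D^2/r\ge\phi/2,$$
all rounds are missed, no pointer is among the last $L$ items, and there is no collision. The last token is then a pointer, so $Y\ge L+1\ge r\phi/(4D)$. $\square$

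**Theorem 3.** *Consider instances in which all values are 1.*

*(a) Approximating $OPT$ within any constant factor is NP-hard, even when the sizes and the capacity are integers polynomially bounded in $n$.*

*(b) For any fixed $0<\epsilon<1$, no polynomial-time algorithm approximates $OPT$ within $n^{1-\epsilon}$ unless $\mathrm{NP}\subseteq\mathrm{DTIME}(N^{O(\log N)})$.*

*Both statements also hold for achieving these ratios by an adaptive policy that runs in deterministic polynomial time.*

*Proof.* Choose a multiple $M$ of 4 with $M\ge\max\{16,8/\epsilon\}$ and $(64M^3)^3\le2^{\epsilon M/8}$. Then $\phi^{-3}\le r^{\epsilon/2}$. Also $24D\le48md\le\phi^{-1}$, so the hypothesis of Lemma 10 holds. By Lemmas 8–10,
$$OPT\le3p\ \text{ in the YES case},\qquad OPT\ge3p\,r\phi^3\ge3p\,r^{1-\epsilon/2}\ \text{ in the NO case}.$$
We have $G\le n^{m+1}$ and $C\le B^{d(2m+1)+1}=n^{O(d)}$. The instance and the number $p$ can be computed in time polynomial in $n$, $C$ and the size of the ordering instance.

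For (a), take $d=1$ and $\epsilon=1/2$. The reduction is polynomial, and the ratio $r^{3/4}$ is an arbitrarily large constant when $M$ is large.

For (b), take $d=\lceil\log_2|V|\rceil$. Then $n$ is polynomial in $|V|$, and the reduction takes time $N^{O(\log N)}$ on inputs of length $N$. Moreover $|V|\le r^{4/M}\le r^{\epsilon/2}$, so
$$n^{1-\epsilon}\le r^{(1+\epsilon/2)(1-\epsilon)}<r^{1-\epsilon/2}.$$

Finally, suppose an efficient policy has ratio $c<r^{1-\epsilon/2}$. Running it on all collision-free plantings, of which there are at most $n^D$, computes its $\mathbf E[Y]$. This is at most $3c$ in the YES case and at least $3r^{1-\epsilon/2}$ in the NO case. So the cases can be distinguished within the same time bounds. $\square$

**Note.** The instances in (b) have $n^{O(\log n)}$-bit probabilities, and the ratio is measured in the number of items. Tiny losses are unavoidable in such a result: by Theorem 1, our list achieves ratio $n^{1-\epsilon}$ for large $n$ unless $OPT/W\le2^{-\Omega(n^{1-\epsilon})}$. We do not know whether (b) follows from $\mathrm P\ne\mathrm{NP}$ alone, or whether an efficient adaptive policy achieves a constant ratio when $W/OPT$ is polynomially bounded.
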